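# Concentration of Minimum Cuts in Independent Cascade Networks, and the Robustness of Influence Against Edge Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a cascade can be measured by the number of live edges that must be removed to contain it. We prove that this random minimum cut is concentrated in every network with independent edges. In particular, in any directed or undirected graph with $N$ nodes and edges in total, the maximum number $M$ of edge-disjoint live paths between two nodes has variance $O((\mathbb EM+1)\log N)$, with corresponding tail bounds on both sides. No assumption is made on path lengths, connectivity, or distance from criticality.

We then consider an adversary who moves the live-edge distribution by relative entropy $\kappa$, sees the live edges, and removes $l$ of them on average. Under the independent cascade model, one sampled graph evaluates a seed set against this adversary, up to factors $1\pm O(\varepsilon)$ in the influence and in $l$. This holds with probability $0.99$ once $l$ exceeds a constant times $\varepsilon^{-2}\log N\,(\kappa+\log(\varepsilon^{-1}\log N))$. Finally, under both the independent cascade and linear threshold models, $O(\kappa/\varepsilon)$ such removals match any perturbation of relative entropy $\kappa$, up to a factor $1+\varepsilon$ in the remaining influence.

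## 1. Introduction

Influence Maximization (IM) asks for a few seeds that start a large cascade. Under the Independent Cascade Model (ICM) and the Linear Threshold Model (LTM), the greedy algorithm achieves the ratio $1-1/e$ (Kempe et al., 2003). That guarantee refers to the modeled network, whose edge values are only estimates.

Robust IM has been studied for interval uncertainty (Chen et al., 2016), lists of scenarios (He & Kempe, 2016), ellipsoids in bipartite networks (Staib & Jegelka, 2017), and unknown correlations (Chen et al., 2020). Yan (2020) asked how to *evaluate* a given seed set when $l$ edges may be missing, or when the edge values lie in a sphere. That work gives hardness evidence for the discrete case under ICM and a gradient heuristic for the continuous case. Its algorithms run many simulations for every edge in every iteration.

Behind both cases lies one question: is the robustness of a cascade a stable property of the network? Cascade size itself is unstable, since one edge can decide everything. The number of removals needed to contain a cascade changes by at most one per edge. However, very many edges can matter at once, so this alone gives no useful concentration.

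Existing tools do not settle the question even for the two-terminal flow $M$. Talagrand-type inequalities need short paths, or cuts with few edges, live or not. The Efron–Stein inequality counts pivotal edges (see Boucheron et al., 2013). At a critical point there can be polynomially many of these while $\mathbb EM$ is bounded. Karger's (1999) theorem needs an undirected graph whose expected cuts are all $\Omega(\log N)$. The lattice results of Zhang (2018) and Rossignol & Théret (2010) use supercriticality to control the size of cuts.

Criticality cannot be ignored in IM: the usual choice $p_{uv}=1/d_{in}(v)$ gives each node with incoming edges one live incoming edge on average. In the IM literature, Zhang et al. (2014) prove concentration of cascade sizes for one-way bipartite graphs and check it empirically on other networks.

Our contributions are as follows (see also Table 1).

- We prove two-sided concentration of minimum cuts in every ICM network, at the Poisson scale up to a logarithm. To our knowledge, no such bound was known for arbitrary graphs.
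- We derive an evaluation algorithm that needs one simulation when the removal budget is large enough. The same method selects robust seeds.
- We reduce the continuous case to adaptive edge removal, under ICM and LTM, with a number of removals independent of the network size.

Our adversary sees the live edges before removing any, and may correlate the edges. It is therefore stronger than both adversaries of Yan (2020). Our values are lower bounds on the worst-case influence in those two problems. We do not claim to approximate their optima.

*Table 1. Theoretical results. Here $N$ is the number of nodes plus edges.*

| Question | Model | Result |
|---|---|---|
| Fluctuation of the minimum cut $X$ | ICM | Variance $O((\mathbb EX+1)\log N)$ |
| Evaluation and seed selection | ICM | Bicriteria guarantees under budget condition (9) |
| Perturbation of relative entropy $\kappa$ | ICM, LTM | Matched within $1+\varepsilon$ by $2(1+1/\varepsilon)\kappa$ adaptive removals on average |

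The main proof builds on the cluster-fluctuation argument of Aizenman, Kesten & Newman (1987), and uses a ghost field, as does Hutchcroft (2020). The new step is a version of that argument for arbitrary predictable edge weights, which we apply to the martingale increments of the cut itself.

## 2. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m\ge1$ edges, and put $N=n+m$. Parallel edges are allowed, and logarithms are natural.

We use the live-edge form of both models (Kempe et al., 2003). The edges are divided into independent *groups*. The edges of a group share their head, at most one of them is live, and $e$ is live with probability $p_e>0$. In ICM each edge is a group. In LTM the edges entering a node form a group.

Let $\omega\subseteq E$ be the set of live edges, $\omega_e$ the indicator of $e\in\omega$, and $P$ the law of $\omega$. Write $R_\omega(S)$ for the set of nodes reachable from $S$. Seed sets are nonempty.

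### 2.1. Discrete Case

The cascade left by the best $l$ removals has size
$$Y_l(\omega)=\min_{|A|\le l}|R_{\omega\setminus A}(S)|.$$
Following Hayrapetyan et al. (2005), we also put a price $\lambda\ge0$ on each removal:
$$\varphi_\lambda(\omega,S)=\min_{A\subseteq\omega}\big(|R_{\omega\setminus A}(S)|+\lambda|A|\big)=\min_{C\supseteq S}\big(|C|+\lambda\,\mathrm{cut}_\omega(C)\big).\tag{1}$$
Here $\mathrm{cut}_\omega(C)$ counts the live edges leaving $C$. This is one minimum-cut computation: give live edges capacity $\lambda$, and join every node to a sink with capacity one. Put $\Phi_\lambda(S)=\mathbb E_P\varphi_\lambda(\omega,S)$.

### 2.2. Continuous Case

We measure perturbations by the relative entropy $\mathrm{KL}(Q\|P)$. If $Q$ is an ICM with edge values $\hat p$, then
$$\mathrm{KL}(Q\|P)\le\sum_{e:\,\hat p_e\ne p_e}\frac{(\hat p_e-p_e)^2}{p_e(1-p_e)}.$$
So if $p_e(1-p_e)\ge\tau>0$ on the perturbed edges, the sphere $\|\hat p-p\|_2\le\rho$ lies within relative entropy $\rho^2/\tau$. For LTM the corresponding bound sums $(\hat p-p)^2/p$ over the outcomes of all groups, including the outcome with no live edge.

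We combine the two cases. The *robust influence* $RI(S;\kappa,l)$ is the minimum of $\mathbb E|R_{\omega\setminus A}(S)|$ over joint laws of $(\omega,A)$ such that $\mathbb E|A|\le l$ and the law $Q$ of $\omega$ has $\mathrm{KL}(Q\|P)\le\kappa$. For fixed $Q$ this is a finite linear program with one budget constraint. Duality gives
$$RI(S;\kappa,l)=\min_{\mathrm{KL}(Q\|P)\le\kappa}\ \max_{\lambda\ge0}\ \big(\mathbb E_Q\varphi_\lambda(\omega,S)-\lambda l\big).\tag{2}$$

We repeatedly use the Gibbs inequality, valid for any two laws on a finite set:
$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{3}$$

## 3. Concentration Analysis

We study a quantity that covers all our applications. Give the nodes weights $a_v\ge0$, write $a(C)=\sum_{v\in C}a_v$, and fix a floor $y\ge0$. We also allow *wires*: extra arcs, outside $E$, that are always live and cannot be removed. Define
$$X(\omega)=\min_{A\subseteq\omega}\Big(|A|+\max\{y,\ a(R_{\omega\setminus A}(S))\}\Big).\tag{4}$$
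With $a\equiv1/\lambda$, $y=0$ and no wires, $X=\varphi_\lambda/\lambda$.

**Theorem 1.** *Under ICM, let $Z=X+1$, $\mu=\mathbb E_PZ$ and $c=1100\log N$. Then*
$$\log\mathbb E_Pe^{\theta Z}\le\frac{\theta\mu}{1-c\theta}\qquad\text{for all real }\theta<1/c.\tag{5}$$
*Consequently:*

1. *$\operatorname{Var}X\le2c\mu$.*
2. *For $s\ge0$, each of the events $\sqrt Z\ge\sqrt\mu+s$ and $\sqrt Z\le\sqrt\mu-s$ has probability at most $e^{-s^2/c}$.*
3. *Every law $Q$ satisfies $\big|\sqrt{\mathbb E_QZ}-\sqrt\mu\big|\le\sqrt{c\,\mathrm{KL}(Q\|P)}$.*

*Proof of Theorem 1.* Fix any order of the edges. We first prove a lemma about the edges between a forward cluster and a backward cluster.

**Lemma 1.** *Let $z_e(\omega)\in[0,1]$ depend only on the edges before $e$. Fix $A\subseteq E$ and $T\subseteq V$. Let $C=R_{\omega\setminus A}(S)$, and let $U$ be the set of nodes that reach $T$ in $\omega\setminus A$. Put*
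$$H_{A,T}=\sum_{\substack{e=(u,v)\in E\setminus A\\ u\in C,\ v\in U}}z_e(p_e-\omega_e),\qquad W=\sum_{e\in E}p_e(1-p_e)z_e^2 .$$
*Then $\mathbb E_P\exp(H_{A,T}/64-W/256)\le1$.*

To prove the lemma, define four subsets of $E\setminus A$. Let $F_1$ be empty, $F_2$ the edges with tail in $C$, $F_3$ the edges with head in $U$, and $F_4=F_2\cup F_3$. Put
$$G_i=\sum_{e\notin A\cup F_i}z_e(\omega_e-p_e).$$
Inclusion–exclusion gives $H_{A,T}=-G_1+G_2+G_3-G_4$.

Changing edges outside $F_2$ does not change $C$, and changing edges outside $F_3$ does not change $U$. Hence, for each $i$, fixing $F_i$ and the states of its edges partitions the configurations into subcubes. On each subcube the free edges are independent with their original probabilities. Moreover, $z_e$ is a function of the free edges before $e$.

Reveal the free edges in order. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp(\pm z_e(\omega_e-p_e)/16)$ is at most $\exp(p_e(1-p_e)z_e^2/256)$. All terms of $W$ are nonnegative, so
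$$\mathbb E_P\exp(\pm G_i/16-W/256)\le1 .$$
The exponent in the lemma is the average of four such exponents. Convexity of the exponential proves Lemma 1.

*Step 1: tilting the law.* Fix $|\theta|\le1/32$, and let $Q$ be proportional to $e^{\theta X}P$. Put
$$D_e=X(\omega\cup\{e\})-X(\omega\setminus\{e\})\in[0,1],\qquad z_e=\mathbb E_Q[D_e\mid\text{edges before }e,\ \omega_e=0].$$
Edges with $p_e=1$ get $z_e=0$ and contribute nothing to the sums below.

Let $q_e=Q(\omega_e=1\mid\text{edges before }e)$. Independence under $P$ gives
$$\frac{q_e}{1-q_e}=\frac{p_e}{1-p_e}(1+b_e),\qquad 1+b_e=\mathbb E_Q[e^{\theta D_e}\mid\text{edges before }e,\ \omega_e=0].$$
We have $|b_e|\le(e^{|\theta|}-1)z_e$ and $e^{-|\theta|}\le1+p_eb_e\le e^{|\theta|}$. Also,
$$q_e-p_e=\frac{p_e(1-p_e)b_e}{1+p_eb_e},\qquad 1-q_e=\frac{1-p_e}{1+p_eb_e}.$$
The relative entropy between Bernoulli laws satisfies $\mathrm{kl}(q\|p)\le(q-p)^2/(p(1-p))$. The chain rule therefore yields
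$$\mathrm{KL}(Q\|P)\le2\theta^2\,\mathbb E_QW.\tag{6}$$

*Step 2: locating the edges that matter.* Draw $\omega$ from $Q$. Let $A=A(\omega)$ attain (4), with ties broken by a fixed rule, and let $C=R_{\omega\setminus A}(S)$. Independently draw a ghost set $\Gamma$, containing each node $v$ independently with probability $1-e^{-a_v}$. Take $T=\Gamma\setminus C$, and define $U$ as in Lemma 1.

No edge of $\omega\setminus A$ goes from $C$ to $U$, since otherwise $C$ would meet $T$. Thus $H_{A,T}$ is the sum of $p_ez_e$ over the non-live edges from $C$ to $U$.

Consider a non-live edge $e=(u,v)$, and put $x_e=a(R_{\omega\setminus A}(\{v\})\setminus C)$. If $u\notin C$, then $D_e=0$. If $u\in C$, then after adding $e$ we may remove either $A$ or $A\cup\{e\}$, so $D_e\le\min\{1,x_e\}$. On the other hand,
$$\Pr(v\in U\mid\omega)=1-e^{-x_e}\ge(1-1/e)\min\{1,x_e\}.$$
It follows that
$$\begin{aligned}\mathbb E H_{A,T}&\ge(1-1/e)\,\mathbb E_Q\sum_ep_ez_e(1-\omega_e)D_e\\&=(1-1/e)\,\mathbb E_Q\sum_ep_e(1-q_e)z_e^2\ \ge\ \tfrac12\mathbb E_QW.\end{aligned}\tag{7}$$

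*Step 3: paying for the choice of the cut.* Lemma 1 requires fixed $A$ and $T$, whereas ours depend on $\omega$. Given $\Gamma$, both are determined by the set
$$B=A\cup(\Gamma\cap C)\subseteq E\sqcup V,$$
through $A=B\cap E$ and $T=\Gamma\setminus B$. This set is small: $\mathbb E|B|\le\mathbb E_Q(|A|+a(C))\le\mathbb E_QX$.

Let $\nu(B)=N^{-|B|}(1+1/N)^{-N}$, a probability law on subsets of $E\sqcup V$. In a reference law, let $\omega\sim P$, $\Gamma$ and $B\sim\nu$ be independent. In our joint law $B$ is a function of $(\omega,\Gamma)$. Its relative entropy with respect to the reference is therefore
$$\mathrm{KL}(Q\|P)+\mathbb E\log\frac1{\nu(B)}\le \mathrm{KL}(Q\|P)+\log N\cdot\mathbb E_QZ .$$
Under the reference law, Lemma 1 applies conditionally on $(\Gamma,B)$. By (7) and (3),
$$\frac{\mathbb E_QW}{256}\le\mathbb E\Big[\frac{H_{A,T}}{64}-\frac W{256}\Big]\le \mathrm{KL}(Q\|P)+\log N\cdot\mathbb E_QZ .$$
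Substitute this into (6) and use $512\theta^2\le1/2$. With $c_0=1024\log N$, we obtain
$$\mathrm{KL}(Q\|P)\le c_0\theta^2\,\mathbb E_QZ.\tag{8}$$

*Step 4: integrating.* We finish with the standard Herbst argument. Let $K(\theta)=\log\mathbb E_Pe^{\theta Z}$. Then $K'=\mathbb E_QZ$ and $\mathrm{KL}(Q\|P)=\theta K'-K$. So (8) says that $(K/\theta)'\le c_0K'$. Integrating from zero in either direction gives
$$K(\theta)\le\frac{\theta\mu}{1-c_0\theta}\qquad(-1/32\le\theta<1/c_0).$$
For $\theta<-1/32$, monotonicity of $K$ and $c\ge c_0+32$ give
$$K(\theta)\le-\frac{\mu}{c_0+32}\le\frac{\theta\mu}{1-c\theta}.$$
This proves (5).

Comparing second derivatives at zero gives part 1. For $x>0$, the choice $1-c\theta=\sqrt{\mu/x}$ gives
$$\theta x-\frac{\theta\mu}{1-c\theta}=\frac{(\sqrt x-\sqrt\mu)^2}{c}.$$
Markov's inequality now gives part 2, and (3) gives part 3. □

**Corollary 1.** *In any directed or undirected graph with independent edges, let $M$ be the maximum number of edge-disjoint live paths from a node $s$ to a node $t\neq s$. Theorem 1 holds for $X=M$ with $c=O(\log N)$. In particular, $\operatorname{Var}M=O((\mathbb EM+1)\log N)$.*

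*Proof of Corollary 1.* Take $S=\{s\}$, $y=0$, $a_t=m+1$, and all other weights zero. Then $X=M$ by Menger's theorem. An undirected edge $\{u,v\}$ is replaced by a random edge $(w,w')$ between two new nodes, with wires from $u$ and $v$ to $w$, and from $w'$ to $u$ and $v$. This at most triples $N$. □

Parallel edges of probability $1/2$ have $\operatorname{Var}M=\mathbb EM/2$, so the bound is optimal up to the logarithm. The floor in (4) also gives a sharp threshold for hard removal budgets.

**Corollary 2.** *Under ICM, let $0<\varepsilon\le1$, $0<\delta\le1/2$, $t>0$ and $l\ge100c\,\varepsilon^{-3}\log(1/\delta)$. If $P(Y_l\le t)\ge\delta$, then $P\big(Y_{(1+\varepsilon)l}\le(1+2\varepsilon)t\big)\ge1-\delta$.*

*Proof of Corollary 2.* Take $y=l/\varepsilon$ and $a\equiv y/t$. Then $P(X\le l+y)\ge\delta$. Put $s^2=c\log(1/\delta)\le\varepsilon^3l/100$.

The lower tail bound gives $\sqrt\mu\le\sqrt{l+y+1}+s$. By the upper tail bound, with probability at least $1-\delta$,
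$$X\le l+y+4s\sqrt{3l/\varepsilon}+4s^2\le(1+\varepsilon)l+y.$$
The minimizer in (4) then removes at most $(1+\varepsilon)l$ edges and leaves at most $Xt/y\le(1+2\varepsilon)t$ nodes reached. □

## 4. Discrete Formulation: Minimum-Cut Algorithm

Theorem 1 lets us replace expectations by very few samples. Fix $0<\varepsilon\le1/10$. Let $\Lambda$ be a set of $O(\varepsilon^{-1}\log N)$ rational prices that contains $0$ and meets $[\lambda,(1+\varepsilon)\lambda]$ for every $\lambda\in[1/m,n]$.

**Algorithm 1** Minimum-cut evaluation and selection

1. **Input:** an ICM network, a budget $l$, a number of samples $r$, and either a seed set $S$ or a seed budget $k$.
2. Sample $r$ independent live-edge graphs. Let $\hat\varphi_\lambda$ be the average of (1) over them.
3. For each $\lambda\in\Lambda$, put $S_\lambda=S$ for evaluation. For selection, choose $k$ seeds $S_\lambda$ greedily for $\hat\varphi_\lambda$.
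4. **Return** $\hat\sigma=\max_{\lambda\in\Lambda}\big((1-\varepsilon)\hat\varphi_\lambda(S_\lambda)-(1+\varepsilon)\lambda l\big)$ and the set $\hat S$ attaining it.

**Theorem 2.** *Under ICM, put $(\alpha,J)=(1,1)$ for evaluation and $(\alpha,J)=(1-1/e,n^k)$ for selection. Let $\kappa\ge0$ and $0<\delta<1$, and suppose*
$$\varepsilon^2l\ge1+2c\Big(\kappa+\frac1r\log\frac{2|\Lambda|J}{\delta}\Big).\tag{9}$$
*With probability at least $1-\delta$,*
$$RI(\hat S;\kappa,l)\ \ge\ \hat\sigma\ \ge\ \alpha(1-2\varepsilon)\,RI\big(S^*;0,(1+7\varepsilon)l/\alpha\big).$$
*Here $S^*=S$ for evaluation, and $S^*$ is any set of at most $k$ seeds for selection.*

Since $RI(S^*;0,\cdot)\ge RI(S^*;\kappa,\cdot)$, the guarantee gives up nothing in the radius of the uncertainty set.

*Proof of Theorem 2.* For $\lambda>0$, the variable $\hat\varphi_\lambda/\lambda+1$ is an average of $r$ independent copies of $Z$. It satisfies (5) with $c/r$ in place of $c$.

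Take a union bound over $\Lambda$ and the at most $J$ relevant seed sets, and apply part 3 of Theorem 1. With probability at least $1-\delta$, all these prices and sets satisfy
$$\Big|\sqrt{\hat\varphi_\lambda/\lambda+1}-\sqrt{\mathbb E_Q\varphi_\lambda/\lambda+1}\Big|\le s:=\sqrt{c\kappa}+\sqrt{\frac cr\log\frac{2|\Lambda|J}\delta}$$
for every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$. By (9), $1+s^2\le\varepsilon^2l$.

The inequality $\sqrt{x'}\le\sqrt x+s$ implies $x\ge(1-\varepsilon)x'-s^2/\varepsilon$. Hence
$$\mathbb E_Q\varphi_\lambda\ge(1-\varepsilon)\hat\varphi_\lambda-\varepsilon\lambda l,\qquad \hat\varphi_\lambda\ge(1-\varepsilon)\Phi_\lambda-\varepsilon\lambda l.\tag{10}$$
Both inequalities also hold at $\lambda=0$, where $\varphi_0$ is the number of seeds. The first one and (2) give $RI(\hat S;\kappa,l)\ge\hat\sigma$.

Next, $\varphi_\lambda(\omega,\cdot)$ is monotone and vanishes on the empty set. It is also submodular. Indeed, the function of $C$ in (1) is submodular, and the union and intersection of two minimizers are feasible for the union and intersection of their seed sets. The greedy guarantee of Nemhauser et al. (1978) gives $\hat\varphi_\lambda(S_\lambda)\ge\alpha\hat\varphi_\lambda(S^*)$. By (10),
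$$\hat\sigma\ge\alpha(1-\varepsilon)^2\Phi_\lambda(S^*)-(1+2\varepsilon)\lambda l\qquad(\lambda\in\Lambda).$$

Put $l'=(1+7\varepsilon)l/\alpha$. On $[0,1/m]$, the set $C=S^*$ minimizes (1), so $\Phi_\lambda(S^*)$ is affine there. It is constant for $\lambda\ge n$. Thus $\Phi_\lambda(S^*)-\lambda l'$ has a maximizer $\lambda^*\in\{0\}\cup[1/m,n]$.

Choose $\lambda\in\Lambda\cap[\lambda^*,(1+\varepsilon)\lambda^*]$. Since $\Phi_\lambda$ is nondecreasing in $\lambda$ and $(1+2\varepsilon)(1+\varepsilon)\le(1-\varepsilon)^2(1+7\varepsilon)$,
$$\hat\sigma\ge\alpha(1-\varepsilon)^2\big(\Phi_{\lambda^*}(S^*)-\lambda^*l'\big)=\alpha(1-\varepsilon)^2RI(S^*;0,l').\qquad\square$$

With $r=1$, evaluation uses $|\Lambda|$ minimum cuts on a single sampled graph. For fixed $\varepsilon$, this takes $N^{1+o(1)}$ time with the almost-linear maximum-flow algorithm of Chen et al. (2022).

## 5. Continuous Formulation: Reduction to Edge Removal

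If the adversary only perturbs the distribution, we can remove the logarithm and cover LTM as well. The proof uses a sequential coupling in the style of Marton (1986). Its last step is analogous to the use of convexity for Gaussian moment generating functions in Chen (2023).

**Theorem 3.** *Under ICM or LTM, let $X$ be given by (4) with $y=0$, and let $Y=a(R_\omega(S))$. For all $\beta>0$,*
$$\log\mathbb E_Pe^{-\beta Y}\le-\frac{\beta\,\mathbb E_PX}{1+2\beta}.$$

*Proof of Theorem 3.* Let $Q$ be proportional to $e^{-\beta Y}P$. We first prove the following lemma.

**Lemma 2.** $\ \mathbb E_PX\le\mathbb E_QY+2(1+1/\beta)\,\mathrm{KL}(Q\|P)$.

Draw $\omega'$ from $Q$ and explore its cascade. At each step, query the first unqueried edge from a reached node to an unreached node, treating wires as edges of probability one. The final transcript determines $Y$. Hence $P$ and $Q$ agree conditionally on the transcript.

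Consider a query $e=(u,v)$. Let $h$ and $q$ be the probabilities of the answer "live" under $P$ and $Q$, given the history. If $h\in\{0,1\}$, then $q=h$. Otherwise put
$$x_e=a\big(R_{\omega'}(\{v\})\setminus R_{\omega'}(S)\big),\qquad b=\mathbb E_Q[1-e^{-\beta x_e}\mid\text{history},\ e\text{ not live}].$$

If $e$ is live, the cascade equals the cascade from $S\cup\{v\}$. The latter does not depend on the group of $e$. Under $P$, the other groups have the same conditional law after either answer. Consequently,
$$\frac q{1-q}=\frac h{1-h}(1-b),\qquad\text{that is,}\qquad b=\frac{h-q}{h(1-q)}.$$
In particular $q\le h$, and
$$\mathrm{kl}(q\|h)=\int_q^h\frac{t-q}{t(1-t)}\,dt\ge\frac{(h-q)^2}{2h(1-q)}=\frac{(h-q)b}2.\tag{11}$$

Whenever the answer is "not live", *mark* the edge with probability $(h-q)/(1-q)$, using a fresh coin. Let $\Delta$ be the set of marked edges. By (11) and the chain rule,
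$$\mathbb E\sum_{e\in\Delta}(1-e^{-\beta x_e})\le2\,\mathrm{KL}(Q\|P).\tag{12}$$

Construct $\omega$ as follows. In a group with a marked edge, make the first marked edge the only live one. In every other group, copy $\omega'$.

We claim that $\omega$ has law $P$. Form a shadow transcript by changing each group's first marked answer to "live" and discarding its later answers. Let $\pi_j$ be $P$ conditioned on the shadow transcript after $j$ steps. A query in a group with no earlier mark has shadow answer "live" with conditional probability $q+(h-q)=h$. This is also its probability under $\pi_{j-1}$. So $(\pi_j)$ is a martingale of probability laws with $\pi_0=P$. Its final value is the conditional law of $\omega$ given all answers and marks, which proves the claim.

Now remove from $\omega$ the marked edges with $x_e>1$. Since $\omega\subseteq\omega'\cup\Delta$, every node still reached is reachable in $\omega'$ from $S$ or from the head of a remaining marked edge. Hence
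$$X(\omega)\le Y(\omega')+\sum_{e\in\Delta}\min\{1,x_e\}.$$
From $1-e^{-t}\ge t/(1+t)$ we get $\min\{1,x\}\le(1+1/\beta)(1-e^{-\beta x})$. Together with (12), this proves Lemma 2.

Put $\psi(\beta)=-\log\mathbb E_Pe^{-\beta Y}\ge0$. Then $\psi'=\mathbb E_QY$ and $\mathrm{KL}(Q\|P)=\psi-\beta\psi'$. Lemma 2 becomes
$$\mathbb E_PX\le2(1+1/\beta)\psi-(1+2\beta)\psi'.$$
This says exactly that
$$F(\beta)=\frac{(1+2\beta)\psi(\beta)-\beta\,\mathbb E_PX}{\beta^2}$$
has nonpositive derivative. Also $F(\beta)\ge-\mathbb E_PX/\beta$, which tends to zero as $\beta\to\infty$. Therefore $F\ge0$ everywhere. □

**Corollary 3.** *Under ICM or LTM, for every seed set $S$, every $\kappa\ge0$ and every $\varepsilon>0$,*
$$RI\big(S;0,\,2(1+1/\varepsilon)\kappa\big)\le(1+\varepsilon)\,RI(S;\kappa,0).$$
*Moreover, the flow in Corollary 1 satisfies $P(M=0)\le e^{-\mathbb EM/2}$.*

*Proof of Corollary 3.* Take $a\equiv1/\lambda$ and $\beta=\varepsilon/2$. If $\mathrm{KL}(Q\|P)\le\kappa$, then Theorem 3 and (3) give
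$$\Phi_\lambda(S)-2\lambda(1+1/\varepsilon)\kappa\le(1+\varepsilon)\,\mathbb E_Q|R_\omega(S)|.$$
This is trivially true at $\lambda=0$ as well. Maximize over $\lambda$ and use (2). For the second claim, use the weights of Corollary 1 and let $\beta\to\infty$. □

The order $\kappa/\varepsilon$ is optimal for $\varepsilon<1/2$. Take one seed joined to $d\ge1/\varepsilon$ leaves with probability $1/2$. Lowering every probability by $\varepsilon$ costs at most $\kappa=4\varepsilon^2d$. Each removal saves at most one leaf, so matching this loss within a factor $1+\varepsilon$ needs at least $\varepsilon d/2=\kappa/(8\varepsilon)$ removals.

Exponential bounds on disconnection are often proved by raising the edge probabilities slightly, as in Diskin et al. (2026). Corollary 3 uses the same probabilities on both sides.

## 6. Future Work

We do not know whether the factor $\log N$ in Theorem 1 is necessary. It enters only in Step 3, as the cost of naming the cut. We have also not proved Theorem 1 for LTM or for general real capacities. Our constants are not optimized, and experiments would be needed to find how small the budget in (9) can be in practice.

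## 7. Conclusion

Under ICM, the cost of containing a cascade is concentrated on every graph, at the Poisson scale up to a logarithm. For sufficiently large adaptive removal budgets, one simulation therefore evaluates a seed set against missing edges and perturbed edge values together. Under both ICM and LTM, robustness to adaptive removals also certifies robustness to perturbations of bounded relative entropy, at a rate independent of the network size.
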